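# A Short Proof That Back-Pressure Power Control Is NP-Hard

Claude

*Autonomous unpublished manuscript*

***Abstract*—In each time slot, back-pressure power control maximizes a sum of link rates weighted by differences of queue lengths. Matskani, Sidiropoulos, and Tassiulas showed that this problem is NP-hard when the channel gains are arbitrary nonnegative inputs. Their proof uses a convexity property, due to Luo and Zhang, to pass to on-off powers. We give a shorter proof that needs neither convexity nor on-off powers. One inequality shows that, in the network we construct and for every feasible power allocation, the links of nonnegligible rate form an independent set of a given graph. The queue lengths are explicit, and the argument gives strong NP-hardness for a single flow with every pair of nodes admitted as a link.**

***Index Terms*—Back-pressure routing, independent set, NP-hard problems, power control, sum-rate maximization.**

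## I. Introduction

Back-pressure routing goes back to Tassiulas and Ephremides [8], who showed that favoring links from long queues to short ones achieves maximum stable throughput; see [2] for a survey. In a wireless network the link rates depend on all the transmit powers, so the policy calls for an optimization in every slot. This is the *back-pressure power control* (BPPC) problem.

Matskani, Sidiropoulos, and Tassiulas [7, Claim 1] proved that BPPC with arbitrary nonnegative gains is NP-hard. They adapted the reduction from maximum independent set that Luo and Zhang [6] had given for sum-rate maximization. The main obstacle in such a reduction is that powers vary continuously. In [7] it is overcome by citing from [6] that, for suitable parameters, the objective is convex in each power separately.

Our aim is to prove the same theorem without this step, and without determining anything about the optimal powers. We keep the encoding of [6], [7], in which vertices become links and edges become strong crosstalk. We analyze it with an idea from scheduling under a fixed reception threshold [1], [3]: two strongly coupled links cannot both be received well. The only outside result needed for the theorem is the NP-completeness of independent set.

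## II. System Model

We use the model of [7]. There are $N$ nodes, and the set $\mathcal L$ of links consists of ordered pairs $\ell=(\mathrm{Tx}(\ell),\mathrm{Rx}(\ell))$ of distinct nodes. Let $g_{i,j}\ge0$ be the gain from node $i$ to node $j$. The gain from the transmitter of link $k$ to the receiver of link $\ell$ is then $G_{k\ell}=g_{\mathrm{Tx}(k),\mathrm{Rx}(\ell)}$. Specifying gains between nodes automatically respects the restrictions, pointed out in [7], on links that share a transmitter or a receiver.

Given link powers $p_\ell\ge0$, the signal to interference plus noise ratio (SINR) of link $\ell$ is

$$\gamma_\ell=\frac{G_{\ell\ell}\,p_\ell}{V_\ell+\frac1G\sum_{k\ne\ell}G_{k\ell}\,p_k},\tag{1}$$

where $V_\ell>0$ is the noise power and $G>0$ is the spreading gain. All input data are rational. The rate of link $\ell$ is $\log_2(1+\gamma_\ell)$; another base would only rescale the objective.

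## III. Maximum Throughput

Consider one flow, from node $1$ to node $N$, and one time slot. Let $W_i$ be the queue length at node $i$, with $W_N=0$. The *differential backlog* of link $\ell=(i,j)$ is

$$D_\ell=\max\{0,\,W_i-W_j\}.\tag{2}$$

The powers are chosen by solving

$$\mathsf{BPPC}:\quad r^*=\max_{\mathbf p\ge\mathbf 0}\ r(\mathbf p),\qquad r(\mathbf p):=\sum_{\ell\in\mathcal L}D_\ell\log_2(1+\gamma_\ell),\tag{3}$$

$$\text{subject to}\quad\sum_{\ell:\,\mathrm{Tx}(\ell)=i}p_\ell\le P_i,\qquad i=1,\dots,N.\tag{4}$$

Per-link budgets $p_\ell\le P_\ell$ may replace or accompany (4). The following is proved in the Appendix.

*Claim 1:* BPPC with arbitrary nonnegative gains is strongly NP-hard. This holds for any fixed $G$, with a single flow, all $N(N-1)$ links admitted, unit noise, and unit power budgets (per node, per link, or both).

The idea is that strong crosstalk between two links makes the *product* of their SINRs tiny, whatever their powers. The links whose SINR reaches a small threshold therefore form an independent set. Each of them earns at most one bit, and all the others together earn at most half a bit. Crosstalk in one direction is enough for this. We direct it toward the longer queue, so that the strong cross channels have zero weight in (3).

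Since the argument applies to every feasible allocation, it also transfers the known hardness of approximating independent set.

*Claim 2:* Fix $0<\epsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns, for every instance of the kind in Claim 1, a feasible rational $\mathbf p$ with $r(\mathbf p)\ge r^*/N^{1-\epsilon}$.

## IV. Baselines

### A. Prior Art: Reduction to On-Off Powers

The simplest earlier proof that we know of is the one in [7], completed by the convexity result of [6]. The later extension to percentile objectives in [5] also reduces from independent set, and takes its sum-rate bound from earlier work.

For a graph on $n$ vertices, [7] uses noise $M>n$ and crosstalk $Mn^2$. The optimum is then bounded from above in four steps:

1. The sum rate is convex in each individual power. This is cited from [6].
2. Hence some optimal allocation is on-off.
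3. A maximum independent subset of the active links is chosen, and every other active link is shown to have a full-power interferer in it.
4. The total rate of these other links is estimated.

Here the single inequality (6) in the Appendix replaces steps 1–3, including the cited convexity result. Only an estimate like step 4 remains.

The weights are also handled differently. In [7], the chosen links are assigned differential backlog $1$ and all others $0$, and no queue lengths are given. A single flow can realize this when the other links are left out of $\mathcal L$, as the model permits. It cannot when all links are admitted: for two disjoint chosen links $(a,b)$ and $(c,d)$, (2) gives

$$D_{(a,d)}+D_{(c,b)}\ge(W_a-W_b)+(W_c-W_d)=2.$$

Our choice $W_i=N-i$ covers both situations.

### B. Prior Art: Fixed SINR Thresholds

A related problem asks for the largest number of links that can meet a prescribed SINR simultaneously. Goussevskaia, Halldórsson, and Wattenhofer [3, Theorem 7.1] reduce independent set to it, for arbitrary gains. Bodlaender and Halldórsson [1, Theorem 3] note that, in such a construction, adjacent links cannot both succeed under any powers. We owe this observation to that literature, and multiplying two SINRs to eliminate the powers is likewise a familiar device.

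In those results a link below the threshold earns nothing by definition, whereas in (3) every positive SINR counts. What we add is the use of a threshold of order $1/n$, purely within the analysis, together with the orientation of the crosstalk by queue length.

## V. Conclusion

With arbitrary nonnegative gains, the NP-hardness of BPPC follows from a bound on the product of two SINRs. As in [7], the result concerns the optimization within one slot, and the gains in the reduction are not derived from node positions. We make no claim about networks whose gains must follow a distance-based path loss law.

## Appendix

*Multiple Flows:* With several flows, the weight of a link is its largest differential backlog over all flows. The single-flow problem is the special case in which the queues of the other flows are empty, so both claims carry over.

*Proof:* (Claim 1) Let $\Gamma$ be a graph on the vertices $1,\dots,n$, and let $\alpha$ be the largest size of an independent set, that is, a set of pairwise nonadjacent vertices. Given $\Gamma$ and an integer $m$, deciding whether $\alpha\ge m$ is NP-complete (it is the clique problem of [4] in the complement graph).

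Take $N=2n$ nodes with queue lengths $W_i=N-i$. Admit all links, and set all noise powers and power budgets to $1$. For each vertex $v$, call $(2v-1,2v)$ *link $v$*. Set

- $g_{2v-1,\,2v}=1$ for each vertex $v$;
- $g_{2u-1,\,2v}=9n^2G$ for each edge $\{u,v\}$ with $u>v$;
- all other gains to $0$.

Link $v$ has differential backlog $1$. Any other link with nonzero gain leads from a node $2u-1$ to a node $2v<2u-1$, whose queue is longer, so its differential backlog is $0$. Therefore

$$r(\mathbf p)=\sum_{v=1}^n\log_2(1+\gamma_v).\tag{5}$$

Put unit power on the links of a maximum independent set and zero power elsewhere. These links do not interfere with one another, so each has SINR $1$. Hence $r^*\ge\alpha$.

Conversely, let $\mathbf p$ be any feasible allocation. By (1), $\gamma_v\le p_v\le1$ for every $v$. For an edge $\{u,v\}$ with $u>v$, keeping only the noise and the interference from link $u$ in the denominator of $\gamma_v$ gives

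$$\gamma_u\gamma_v\le p_u\cdot\frac{1}{1+9n^2p_u}<\frac1{(3n)^2}.\tag{6}$$

Thus $S:=\{v:\gamma_v\ge\frac1{3n}\}$ is an independent set. In (5), each $v\in S$ contributes at most $1$. Each $v\notin S$ contributes at most $\frac1{2n}$, because $\log_2(1+x)\le x/\ln2\le\frac32x$ for $x\ge0$. Consequently

$$r(\mathbf p)\le|S|+\tfrac12\le\alpha+\tfrac12.\tag{7}$$

We have shown that $\alpha\le r^*\le\alpha+\frac12$, so $\alpha\ge m$ if and only if $r^*\ge m$. The instance is built in polynomial time and its numerical data are polynomially bounded in $n$, which proves strong NP-hardness. ■

*Other Network Models:* The proof is unchanged if $\mathcal L$ is any set containing links $1,\dots,n$. When it contains only these, we recover the single-carrier sum-rate hardness result of [6].

One may also give the self-interference gains $g_{i,i}$ arbitrary nonnegative values, to model nodes that cannot receive while transmitting. These are not direct gains of any link, so (5) stands. Extra interference does not affect the validity of (6) or (7). In the allocation that achieves $\alpha$, only odd nodes transmit and only even nodes receive, so no self-interference occurs.

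*Proof:* (Claim 2) Zuckerman [9] proved that, for every $\delta>0$, it is NP-hard to approximate the maximum clique of an $n$-vertex graph within a factor $n^{1-\delta}$. By complementation, the same holds for the maximum independent set.

Suppose the algorithm in the claim exists. Run it on the instance above and compute $S$ from its output, which takes only rational arithmetic. If $S$ is empty, replace it by a single vertex. By (7) and $r^*\ge\alpha$,

$$2|S|\ge|S|+\tfrac12\ge r(\mathbf p)\ge\frac{\alpha}{(2n)^{1-\epsilon}}.$$

Hence $\alpha/|S|\le4n^{1-\epsilon}\le n^{1-\epsilon/2}$ whenever $n\ge4^{2/\epsilon}$. Smaller graphs can be solved by exhaustive search. Zuckerman's theorem with $\delta=\epsilon/2$ now gives $\mathrm P=\mathrm{NP}$. ■
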